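# Identification and Estimation of an Additive Model with Cross-Terms and an Unknown Link Function: A Sharp $k^2$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper I study additive models with interactions of order at most $k$ and an unknown increasing link function. Suppose that the index is smooth and that, at each interior level of the index, there is a point where more than $k^2$ covariates have nonzero marginal effects. I show that all observationally equivalent indices are then polynomials of degree at most $k$ in one common function. For every $k$, this can fail with $k^2$ covariates. With pairwise interactions and at least five such covariates, the link is identified up to location and scale unless the index is a monotone linear or quadratic function of an additive one. In the identified cases, and under regularity conditions, least squares recovers the link and the index at the $L_2$ rate that is optimal for a known link. For multiplicative cross-terms with twice continuously differentiable factors and link, this rate is $n^{-2/5}$.

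## 1 Introduction

Link functions and interaction terms are two ways to relax additivity, and one can imitate the other. A model that is additive in logarithms has interactions of every order in levels. For this reason, work on nonparametric interactions usually treats the link as known (see e.g. Stone (1994), Huang (1998), or Sperlich, Tjøstheim and Yang (2002)). Ponomareva (2009) does so in her additive model with multiplicative cross-terms. Economic theory rarely supplies the link, however, and the estimated cross-terms depend on the choice. In this paper I ask when the data determine it.

The answer comes from an inequality. Let $\operatorname{ord}(g)$ be the highest order of interaction in a smooth function $g$, and suppose that $d$ partial derivatives of $g$ are nonzero at some point. Let $\psi$ be a continuous transformation such that no arc of its graph lies on a curve parametrized by two polynomials. Then

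$$\operatorname{ord}(g)\cdot\operatorname{ord}(\psi(g))\ \ge\ d .$$

The exponential function attains equality for every pair of positive orders. Polynomial curves have to be excluded, because a polynomial of degree $k$ in an additive function has order at most $k$ in every dimension.

A global version of the inequality shows that, with more than $k^2$ active covariates, polynomials are the only source of ambiguity in a model of order $k$. No genericity, rank or sparsity condition on the interactions is needed. I use this to find all failures of identification in the pairwise model with at least five active covariates, and to give a simple sufficient condition for identification at any order. I then derive convergence rates for the link and the index.

Section 2 sets up the model, reviews earlier work and defines the estimator. Section 3 contains the assumptions and theorems. Section 4 gives three examples that show their limits, and Section 5 concludes. The proofs are in the Appendix.

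## 2 The Model

Let $X_i$ take values in $\mathcal X=[-1,1]^d$, and let

$$Y_i=F(g(X_i))+U_i,\qquad g(x)=\sum_{S\subset\{1,\dots,d\},\ |S|\le k}g_S(x^S),\tag{1}$$

where $E[U_i|X_i]=0$ and $x^S=(x^j)_{j\in S}$. The link $F$ is continuous, strictly increasing and unknown. The *order* $\operatorname{ord}(u)$ of a function $u$ is the smallest $k$ such that $u$ is a sum of functions of at most $k$ coordinates. A function of order at most one is *additive*.

The index in Ponomareva (2009) is

$$g(x)=\mu+\sum_{j}m_j(x^j)+\sum_{i<j}h_{1i}(x^i)h_{2j}(x^j),\tag{2}$$

which is a special case of (1) with $k=2$. The extension to cross-terms with $k$ factors, suggested in that paper, is also a special case of (1).

Unknown links are well understood when $k=1$. Horowitz (2001) gives a kernel estimator. Horowitz and Mammen (2007, Proposition 3.1 and Theorem 3.2) show that two nonconstant components identify the model, and that least squares with a roughness penalty estimates the link and the components at the univariate rate. These are the closest results to mine, and "two components" corresponds to the case $k=1$ of "more than $k^2$". Jacho-Chávez, Lewbel and Linton (2010) allow interactions within two given groups of covariates, but none between the groups. In (1) every covariate may interact with every other.

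For compositions of smooth functions, Baraud and Birgé (2014) and Schmidt-Hieber (2020) obtain rates for the regression function $F(g)$. Those rates do not separate $F$ from $g$. The dependence of interactions on the scale of the response is a classical topic (Scheffé (1959), Darroch and Speed (1983)). I am not aware of an earlier bound that relates the orders on two scales to the number of covariates.

### 2.1 Identification and the Estimator

**Identification.** Let $\bar J=g(\mathcal X)$, let $J$ be the interior of this interval, and define the linear spaces

$$V_l=\{\psi\in C(\bar J):\ \operatorname{ord}(\psi(g))\le l\}.$$

Suppose that another link $\tilde F$ and a continuous index $\tilde g$ of order at most $k$ satisfy $\tilde F(\tilde g)=F(g)$. Then $\tilde g=\psi(g)$, where $\psi=\tilde F^{-1}\circ F\in V_k$. Conversely, every strictly increasing $\psi\in V_k$ gives such an observationally equivalent pair.

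The space $V_k$ contains the affine functions, which only change the location and scale of the index. If it contains nothing else, the model is identified up to location and scale, and so is every submodel that contains $g$.

**Estimator.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L_2$ norm and inner product under the uniform distribution on $\mathcal X$. Fix a constant $B$ and an integer $s\ge2$. Let $\mathcal F$ be the set of $\tilde F\in C^s(\mathbb R)$ with $|\tilde F(0)|\le B$, with $\tilde F'\ge1/B$, and with derivatives of orders $1,\dots,s$ bounded by $B$. Let $\mathcal G$ be a set of indices, normalized by $\langle\tilde g,1\rangle=0$ and $\|\tilde g\|=1$, of one of two types.

* **(P) Multiplicative cross-terms.** Each index is a sum of at most $B$ products. Each product has at most $k$ univariate factors, with $C^s$ norms at most $B$.
* **(U) Unrestricted interactions.** Each index has the form (1), its components have $C^s$ norms at most $B$, and $s\ge k$.

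The estimator $(\hat F,\hat g)$ is any measurable element of $\mathcal F\times\mathcal G$ that comes within $1/n$ of the infimum of

$$\frac1n\sum_{i=1}^n\{Y_i-\tilde F(\tilde g(X_i))\}^2 .$$

## 3 Results

I start with some notation. Write $\partial_j=\partial/\partial x^j$ and $\partial_S=\prod_{j\in S}\partial_j$. Let $\alpha(x)$ be the number of $j$ with $\partial_jg(x)\ne0$. The *number of active covariates* is

$$d_*=\min_{t\in J}\ \max\{\alpha(x):x\in(-1,1)^d,\ g(x)=t\}.$$

**Assumption 1.** *The index $g$ is nonconstant, has order at most $k$, and is twice continuously differentiable on $\mathcal X$. All mixed derivatives $\partial_Sg$ exist, in any order of differentiation, and are continuous.*

The derivative $\partial_S$ acts at most once on each covariate. The smoothness requirement therefore holds in case (P) with $s=2$, whatever the number of factors. It also holds in case (U). The identification results ask only for continuity of the links and of the competing indices.

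**Assumption 2.** $d_*>k^2$.

This requires one suitable point on each interior level set. If no marginal effect ever vanishes, then $d_*=d$.

The first theorem is the main result. It allows different orders on the two scales.

**Theorem 1 (Sharp threshold).** *Let $k,l\ge1$.*

*(a) Suppose that Assumption 1 holds and $d_*>kl$. Then there is a continuous, strictly increasing function $w$ on $\bar J$, analytic on $J$, such that*

* *$t=P(w(t))$ for a real polynomial $P$ of degree at most $k$;*
* *every $\psi\in V_l$ equals $Q(w)$ for a real polynomial $Q$ of degree at most $l$.*

*(b) For every $d\le kl$ there is an analytic index of order at most $k$, with all $d$ partial derivatives positive, such that $\exp\in V_l$. The conclusion of (a) fails for this index.*

*(c) Let $P$ and $Q$ be real polynomials of degrees at most $k$ and $l$, with $P'>0$ on a compact interval. For every $d$ there is an index that satisfies Assumption 1, has $d_*=d$, and has $Q\circ P^{-1}\in V_l$, where $P$ is inverted on that interval.*

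Take $l=k$ and put $W=w(g)$. Under Assumptions 1 and 2, the true index and all equivalent indices are polynomials of degree at most $k$ in $W$. By (b), the number $k^2$ cannot be lowered. By (c), the list of possible transformations cannot be shortened, however many covariates there are.

**Corollary 2.** *Let Assumption 1 hold and let $\psi\in C(\bar J)$. Suppose that no arc of the graph of $\psi$ lies on a curve $\{(P(\tau),Q(\tau))\}$ with $P$ and $Q$ polynomials. Then, for every $x\in(-1,1)^d$,*

$$\operatorname{ord}(g)\cdot\operatorname{ord}(\psi(g))\ge\alpha(x).$$

The corollary covers every analytic $\psi$ that is not algebraic. For example, a smooth regression with five active covariates cannot be a pairwise model both in levels and in logarithms. It also cannot be both a pairwise logit and a pairwise probit. Indeed, $\log\{\Phi(t)/\Phi(-t)\}=t^2/2+\log t+O(1)$ as $t\to\infty$, and no algebraic function has such an expansion.

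The next theorem gives conditions under which the polynomial ambiguity disappears.

**Theorem 3 (Point identification).** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $k=2$. Then $V_2$ contains only affine functions, unless*

$$g=P(W),\quad W\text{ continuous and additive},\quad\deg P\le2,\quad P\text{ strictly increasing on }W(\mathcal X).\tag{3}$$

*If (3) holds, the model is not identified up to location and scale, even among continuous indices of the form (2).*

*(b) Let $k\ge2$ and $\operatorname{ord}(g)=k$. Suppose that some covariate enters $g$ only through a nonconstant main effect. Then $V_k$ contains only affine functions.*

Part (a) is a necessary and sufficient condition for identification when $d_*\ge5$, both in the unrestricted pairwise model and in model (2). In part (b), the researcher need not know which covariate enters additively, and competing indices may let it interact with all the others.

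Estimation requires two more assumptions.

**Assumption 3.** *(i) The observations $(Y_i,X_i)$ are i.i.d. and follow (1), with $(F,g)\in\mathcal F\times\mathcal G$. (ii) $X_i$ has a density that is bounded and bounded away from zero on $\mathcal X$. (iii) $E[e^{c|U_i|}|X_i]\le C$ for some $c>0$ and $C<\infty$.*

**Assumption 4.** *There are $k+1$ covariates $j$ with the following property: on every segment in $\mathcal X$ parallel to the $j$th axis, the zeros of $\partial_jg$ have Lebesgue measure zero.*

Assumption 4 allows marginal effects to change sign. It also allows any of the interactions to be absent.

**Theorem 4 (Convergence rates).** *Suppose that Assumptions 1 through 4 hold, with $(F,g)$ fixed. Let $r_n=n^{-s/(2s+1)}$ in case (P) and $r_n=n^{-s/(2s+k)}$ in case (U). Then*

*(a) $\displaystyle\min_{\psi\in V_k}\|\hat g-\psi(g)\|=O_p(r_n)$;*

*(b) if $V_k$ contains only affine functions, as in Theorem 3, then*

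$$\|\hat g-g\|+\|\hat F(g)-F(g)\|=O_p(r_n).$$

These are the optimal rates for components with one and with $k$ arguments when the link is known (Stone (1982, 1994)). In case (P) with $s=2$, the rate is $n^{-2/5}$ for every $k$ and $d$ that satisfy the assumptions.

Centered main effects and interactions are orthogonal projections of the index, so in (b) they converge at the same rate. In model (2), so do the centered factors of any nonzero centered cross-term, once they are scaled to unit norm and their signs are fixed. To see this, integrate the estimated cross-term against one of the true factors.

## 4 Examples

In this section $z^j=x^j+2$, so that $z^j>0$.

**Design 1: Failure at the threshold.** Let $d=k^2$, split the covariates into $k$ groups $S_1,\dots,S_k$ of size $k$, and set

$$g(x)=\prod_{i=1}^k\ \sum_{j\in S_i}z^j .$$

This index is a sum of cross-terms with $k$ factors. Its logarithm is a sum of $k$ functions of $k$ covariates. Both belong to model (1), although the logarithm is not of type (P). For $k=2$ the index is $(z^1+z^2)(z^3+z^4)$, which has the form (2). So five covariates are needed in Theorem 3(a).

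**Design 2: A polynomial ambiguity of order three.** Let

$$g(x)=\frac{z^2z^3}{z^1}+z^1(z^4+\dots+z^d).$$

Both $g$ and its square have order three, for any $d\ge4$. Thus, at order three, the index can be ambiguous without being a polynomial in an additive function. The condition on a main effect in Theorem 3(b) cannot simply be dropped.

**Design 3: Identification below the threshold.** The threshold concerns all indices at once, and particular indices need fewer covariates. Let $k=2$, $d=3$ and $g=z^1z^2+z^3$. By Lemma 5 below, every $\psi\in V_2$ is three times differentiable on $J$, and

$$0=\partial_1\partial_2\partial_3\psi(g)=z^1z^2\psi'''(g)+\psi''(g).$$

The product $z^1z^2$ varies along each interior level set, so $\psi''=0$.

## 5 Conclusion

In this paper I show that a known link is often unnecessary in additive models with cross-terms. For a smooth index of order $k$, more than $k^2$ active covariates determine the link up to a polynomial change of the index, and this number is exact. For pairwise interactions with five or more active covariates, only the indices in (3) are not identified. In the identified cases, under the conditions of Theorem 4, not knowing the link leaves the $L_2$ rate unchanged.

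I do not derive pointwise limit distributions. For $k\ge3$, I describe all possible transformations of the index but do not list all the indices that admit them.

## 6 Appendix

The following notation and facts are used in the proofs. Let $\Pi_j$ denote averaging over $x^j$. The ANOVA components of an integrable function $u$ are $\prod_{j\in S}(I-\Pi_j)\prod_{j\notin S}\Pi_j\,u$. I say that $u$ has order at most $m$ if the components with $|S|>m$ vanish almost everywhere. For continuous $u$ this agrees with Section 2, because a mixed difference in $m+1$ coordinates annihilates every function of $m$ coordinates. The same definitions apply on any box.

Restriction to a smaller box does not raise the order. The order of a product of continuous functions is at most the sum of their orders. If $|S|>\operatorname{ord}(u)$ and $\partial_Su$ exists, then $\partial_Su=0$.

If $\psi$ has $|S|$ continuous derivatives, the chain rule gives

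$$\partial_S\,\psi(g)=\sum_{\pi}\psi^{(|\pi|)}(g)\prod_{A\in\pi}\partial_Ag,\tag{4}$$

where $\pi$ runs over the partitions of $S$.

Let $\Omega=\{x\in(-1,1)^d:\nabla g(x)\neq0\}$. Then $g(\Omega)\subset J$, and the preimage in $\Omega$ of a null set is null. Let $L_m$ be the space of Borel functions $\psi$ on $J$, up to null sets, such that $\psi(g)$ is integrable and has order at most $m$ on every closed box in $\Omega$. Then $V_m\subset L_m$. I prove Theorem 1(a) for the larger space $L_l$, which is needed for Theorem 4.

### Proof of Theorem 1

I first prove four lemmas. The first is a regularity result, obtained by the usual device of integrating a functional equation.

**Lemma 5.** *Let Assumption 1 hold and let $1\le N\le d_*$. Every $\psi\in L_{N-1}$ has a version in $C^N(J)$. If this version vanishes on a subinterval, it vanishes on $J$. Moreover, $\dim L_{N-1}\le N$.*

**Proof:** Fix $t_0\in J$. After relabeling the covariates, there is a closed box $\mathcal D\subset\Omega$, with center $x_0$, such that $g(x_0)=t_0$ and $\partial_1g,\dots,\partial_Ng$ do not vanish on $\mathcal D$. Using $g$ as a coordinate shows that $\psi$ is integrable near $t_0$. Hence $\psi$ is locally integrable on $J$.

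For $j\le N$, let $M_j$ denote integration over $x^j$ against a smooth probability density $\chi_j$, compactly supported inside the $j$th edge of $\mathcal D$. Put $u=\psi(g)$. Each ANOVA component of $u$ on $\mathcal D$ omits one of $x^1,\dots,x^N$, so

$$\prod_{j=1}^N(I-M_j)\,u=0\quad\text{a.e. on }\mathcal D.\tag{5}$$

Let $0\le r<j\le N$. Let $b$ be continuous on $\mathcal D$ and continuously differentiable in $x^{r+1},\dots,x^d$. For a locally integrable $f$ on $J$, the substitution $t=g(x)$ gives

$$M_j[b\,f(g)](x)=\int f(t)\,\kappa(t,x)\,dt.\tag{6}$$

Here $\kappa(t,x)$ is $b\chi_j/|\partial_jg|$, evaluated at the point with $g=t$ on the segment through $x$ in direction $j$. It is zero if there is no such point. Since $g\in C^2$ and $\chi_j$ has compact support, $\kappa$ is continuously differentiable in $x^{r+1},\dots,x^d$. Therefore the same is true of (6).

By (5), $u$ is a signed sum of the terms $\prod_{j\in T}M_ju$ with $T\neq\emptyset$. By (6) with $r=0$ and $b=1$, it agrees almost everywhere with a $C^1$ function. Using $g$ as a coordinate again, $\psi$ has a $C^1$ version near $t_0$, and hence on $J$.

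Now suppose that $\psi\in C^r(J)$ with $1\le r<N$. By (4),

$$v:=\partial_1\cdots\partial_ru=\sum_{m=1}^rb_{r,m}\,\psi^{(m)}(g),\qquad b_{r,r}=\prod_{j\le r}\partial_jg\ne0 .$$

The coefficients $b_{r,m}$ are polynomials in the $\partial_Ag$ with $A\subset\{1,\dots,r\}$. They are therefore continuously differentiable in $x^{r+1},\dots,x^d$. Differentiating (5) gives $\prod_{r<j\le N}(I-M_j)v=0$. By (6), $v$ is continuously differentiable in $x^N$. Solving for $\psi^{(r)}(g)$ shows that it is too. Since $\partial_Ng\ne0$, we get $\psi\in C^{r+1}$ near $t_0$. By induction, $\psi\in C^N(J)$.

Finally, $0=\partial_1\cdots\partial_Nu=\sum_{m}b_{N,m}\psi^{(m)}(g)$. Restrict this identity to the segment through $x_0$ in the first direction, parametrized by $t=g$. It becomes a homogeneous linear differential equation of order $N$ near $t_0$. Its coefficients are continuous and do not depend on $\psi$, and the leading one does not vanish. The remaining claims follow from uniqueness of solutions and the connectedness of $J$. □

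In Lemmas 6 to 8, Assumption 1 holds, $N=kl+1\le d_*$, and $\psi$ is the $C^N$ version of an element of $L_l$. Note that $k+l\le N$. For $1\le m\le k+l$ and $a\in\mathbb C^k$, define $e_m(a;t)$ as the coefficient of $\tau^m$ in

$$\sum_{r=1}^{k+l}\frac{\psi^{(r)}(t)}{r!}\,(a_1\tau+\dots+a_k\tau^k)^r .$$

If $a_j$ is given weight $j$, then $e_m(\cdot\,;t)$ is a homogeneous polynomial of weight $m$.

The next lemma is the source of the number $kl$.

**Lemma 6.** *For every $t\in J$ there is a nonzero $a\in\mathbb C^k$ such that*

$$e_{l+1}(a;t)=\dots=e_{l+k}(a;t)=0.\tag{7}$$

**Proof:** I use the following standard fact (Stanley (1978, Section 3); Bruns and Herzog (1993, Chapters 2 and 4)). Give the variables of $\mathbb C[a_1,\dots,a_k]$ positive integer weights $\omega_j$. Suppose that $k$ homogeneous polynomials of positive weights $\delta_j$ have no common zero other than the origin. Then they form a regular sequence, and the quotient by the ideal they generate has Hilbert series $\prod_j(1-z^{\delta_j})/(1-z^{\omega_j})$.

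Suppose that (7) has only the zero solution. The Hilbert series of the quotient is then

$$\prod_{j=1}^k\frac{1-z^{l+j}}{1-z^j},$$

a polynomial of degree $kl$. (For $\psi(t)=1/t$, this is the familiar computation for the cohomology ring of a Grassmannian.) So every homogeneous polynomial of weight greater than $kl$ lies in the ideal. In particular,

$$a_1^{N}\in(e_{l+1},\dots,e_{l+k}).\tag{8}$$

Choose $x\in\Omega$ with $g(x)=t$ at which, after relabeling, $\partial_1g,\dots,\partial_Ng$ are nonzero. In the commutative algebra $\mathbb C[\varepsilon_1,\dots,\varepsilon_N]/(\varepsilon_1^2,\dots,\varepsilon_N^2)$, put $\varepsilon^S=\prod_{i\in S}\varepsilon_i$ and

$$G_j=\sum_{S\subset\{1,\dots,N\},\ |S|=j}\partial_Sg(x)\,\varepsilon^S,\qquad j=1,\dots,k.$$

The mixed derivatives of $g$ with $|S|>k$ vanish. The coefficient of $\varepsilon^S$ in $(G_1+\dots+G_k)^r/r!$ is therefore the sum of $\prod_{A\in\pi}\partial_Ag(x)$ over all partitions $\pi$ of $S$ into $r$ blocks. By (4),

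$$e_m(G_1,\dots,G_k;t)=\sum_{|S|=m}\partial_S[\psi(g)](x)\,\varepsilon^S .$$

The right side is zero for $m>l$. Substituting $a_j=G_j$ in (8) gives $G_1^N=0$. But

$$G_1^N=N!\,\prod_{j=1}^N\partial_jg(x)\ \varepsilon_1\cdots\varepsilon_N\ne0,$$

a contradiction. □

Lemma 6 says that, at every point, the graph of $\psi$ has unusually high contact with some polynomial curve. The next lemma shows that these curves do not move. It is analogous to the classical fact that a plane curve with a vertex at every point is a circle or a line.

**Lemma 7.** *There are complex polynomials $P$ and $Q$, with $1\le\deg P\le k$ and $\deg Q\le l$, such that the graph of $\psi$ over some subinterval of $J$ lies on $\Gamma=\{(P(\tau),Q(\tau)):\tau\in\mathbb C\}$.*

**Proof:** Suppose first that $k=1$. Near a point where $\partial_1g,\dots,\partial_Ng$ are nonzero, (4) gives $\psi^{(l+1)}(g)\prod_{j\le N}\partial_jg=0$. So $\psi$ is locally a polynomial of degree at most $l$.

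Suppose next that $l=1$. A constant $\psi$ needs no argument. Otherwise $\psi$ has a local $C^N$ inverse somewhere. The same computation, applied to the additive function $\psi(g)$, shows that this inverse is a polynomial of degree at most $k$.

Now let $k,l\ge2$. Then $N\ge k+l+1$, so $c(t)=(\psi'(t),\dots,\psi^{(k+l)}(t))$ is continuously differentiable. The system (7), together with $a\ne0$, is a semialgebraic condition on $(c,a)$. By semialgebraic choice and $C^1$ cell decomposition (van den Dries (1998, Chapters 6 and 7)), the set of $c$ for which it is solvable is a finite union of locally closed cells, on each of which a solution can be chosen as a $C^1$ function of $c$.

By Lemma 6, the preimages of these cells under $t\mapsto c(t)$ cover $J$. A locally closed set with empty interior is nowhere dense, so one of the preimages contains an open interval $J_0$. On $J_0$ we have a $C^1$ solution $a(t)\neq0$ of (7).

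For $t\in J_0$, define

$$A_t(\tau)=\sum_{j=1}^ka_j(t)\tau^j,\qquad P_t=t+A_t,\qquad Q_t(\tau)=\psi(t)+\sum_{m=1}^le_m(a(t);t)\,\tau^m .$$

By (7),

$$Q_t\equiv\sum_{r=0}^{k+l}\frac{\psi^{(r)}(t)}{r!}A_t^r\pmod{\tau^{k+l+1}}.$$

Put $D_t=\sum_{r=0}^{k+l-1}\psi^{(r+1)}(t)A_t^r/r!$. Differentiating in $\tau$ and in $t$ gives

$$\partial_\tau Q_t\equiv D_t\,\partial_\tau P_t,\qquad\partial_tQ_t\equiv D_t\,\partial_tP_t\pmod{\tau^{k+l}}.$$

The Jacobian $\partial_tQ_t\,\partial_\tau P_t-\partial_\tau Q_t\,\partial_tP_t$ is therefore divisible by $\tau^{k+l}$. Its degree in $\tau$ is at most $k+l-1$, so it vanishes identically.

Let $\Gamma_t$ be the image of $\mathbb C$ under $(P_t,Q_t)$. Since $P_t$ is nonconstant, $\Gamma_t$ is an irreducible algebraic curve. Fix $t_0\in J_0$ and $\tau_0$ with $P_{t_0}'(\tau_0)\neq0$. For $t$ near $t_0$ and $z$ in a disc around $P_{t_0}(\tau_0)$, the equation $P_t(\tau)=z$ has a $C^1$ solution $\tau(t,z)$. Since the Jacobian vanishes,

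$$\frac{d}{dt}Q_t(\tau(t,z))=\partial_tQ_t-\partial_\tau Q_t\,\frac{\partial_tP_t}{\partial_\tau P_t}=0 .$$

So, for $t$ near $t_0$, the irreducible curves $\Gamma_t$ and $\Gamma_{t_0}$ share infinitely many points and must coincide. Hence $(t,\psi(t))=(P_t(0),Q_t(0))\in\Gamma_{t_0}$. □

**Lemma 8.** *The polynomials in Lemma 7 can be chosen so that $\mathbb C(P,Q)=\mathbb C(\tau)$. The whole graph of $\psi$ over $J$ lies on $\Gamma$, and $\psi$ is analytic on $J$.*

**Proof:** By the polynomial form of Lüroth's theorem (Schinzel (2000, Chapter 1)), a field between $\mathbb C$ and $\mathbb C(\tau)$ that contains a nonconstant polynomial is generated by a polynomial. Take a polynomial generator of $\mathbb C(P,Q)$ as the new parameter. This proves the first claim and does not raise the degrees. Write $p=\deg P$ and $q=\deg Q$, with $q=0$ if $Q$ is constant.

The curve $\Gamma$ is the zero set of

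$$R(t,y)=\prod_{\tau:\,P(\tau)=t}(y-Q(\tau))=\sum_{b=0}^pc_b(t)\,y^b,$$

where roots are counted with multiplicity. The $c_b$ are polynomials. The roots $y=Q(\tau)$ are $O(|t|^{q/p})$ as $|t|\to\infty$, so $\deg c_b\le q(p-b)/p$. On each closed box in $\Omega$, the order of $R(g,\psi(g))$ is thus at most

$$\max_{0\le b\le p}\{kq(p-b)/p+lb\}=\max\{kq,lp\}\le kl .$$

So $t\mapsto R(t,\psi(t))$ has real and imaginary parts in $L_{N-1}$. It vanishes on a subinterval, and by Lemma 5 it vanishes on $J$.

It remains to prove analyticity. Since $\mathbb C(P,Q)=\mathbb C(\tau)$, the roots $y_1,\dots,y_p$ of $R(t,\cdot)$ are distinct for all but finitely many $t$. The discriminant $\prod_{i\ne j}(y_i-y_j)$ is thus a nonzero polynomial in $t$, of degree at most $q(p-1)<N$.

Fix $t_0\in J$, let $\lambda=p!$, and substitute $t=t_0+z^\lambda$. By Puiseux's theorem, the roots are holomorphic functions of $z$ near zero. By the bound on the discriminant, the difference of any two vanishes at zero to order less than $\lambda N$. Let $T$ be the Taylor polynomial of $\psi$ of degree $N$ at $t_0$. At most one root can then satisfy

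$$y_i(z)=T(t_0+z^\lambda)+o(|z|^{\lambda N}).\tag{9}$$

On each ray where $z^\lambda$ is real, the continuous function $\psi(t_0+z^\lambda)$ coincides near zero with one of the roots. That root satisfies (9) on the ray by Taylor's theorem, and in a full neighborhood because it is holomorphic. So the same root serves on all these rays. It is consequently invariant under $z\mapsto e^{2\pi i/\lambda}z$, and is a holomorphic function of $t$ that equals $\psi$ on both sides of $t_0$. □

I now prove the theorem.

*Part (a).* By Lemmas 5 and 8, $L_l$ is a finite-dimensional space of analytic, algebraic functions on $J$. Let $E$ be the field generated by $\mathbb C(t)$ and $L_l$, inside the field of complex-valued meromorphic functions on $J$. It is a finite extension of $\mathbb C(t)$, so there are finitely many intermediate fields. Each one other than $E$ meets $L_l$ in a proper subspace. Hence the functions $\psi\in L_l$ with $E=\mathbb C(t,\psi)$ span $L_l$.

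For each such $\psi$, Lemma 8 identifies $E$ with the function field of $\Gamma$. So $E=\mathbb C(w_\psi)$, where

$$t=P(w_\psi),\qquad\psi=Q(w_\psi),\qquad\deg P\le k,\quad\deg Q\le l .$$

The ring $\mathbb C[w_\psi]$ is integrally closed and integral over $\mathbb C[t]$. It is therefore the integral closure of $\mathbb C[t]$ in $E$, and does not depend on $\psi$. Any two generators of this polynomial ring are affine functions of each other. Fix one generator $w$. Then every element of $L_l$ is a polynomial of degree at most $l$ in $w$.

Complex conjugation preserves $E$ and $\mathbb C[t]$, so $\bar w$ is also a generator. The real and imaginary parts of $w$ are thus affine functions of $w$, and at least one is nonconstant. We may therefore take $w$ real, and then the polynomials have real coefficients.

The identity $P(w)=t$ shows that $w$ has no poles, is bounded, and satisfies $P'(w)w'=1$. After a change of sign if necessary, $w$ is strictly increasing. It extends continuously to $\bar J$. For $\psi\in V_l$, the identity $\psi=Q(w)$ extends to $\bar J$ by continuity.

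*Part (b).* Split the covariates into at most $l$ nonempty groups $S_i$, each of size at most $k$. Let $g=\sum_i\log\sum_{j\in S_i}(x^j+2)$. This index has order at most $k$ and positive partial derivatives. The function $e^g$ is a product of at most $l$ additive functions, so $\exp\in V_l$. The conclusion of (a) would make the exponential algebraic.

*Part (c).* Let $W$ be an increasing affine function of $x^1+\dots+x^d$ whose range is the given interval, and let $g=P(W)$. A polynomial of degree $m$ in $W$ has order at most $m$. □

### Proof of Corollary 2

Assume that $\alpha(x)\ge1$. Neither $g$ nor $\psi(g)$ is constant, so both orders are positive. On a small box around $x$, the number of active covariates is at least $\alpha(x)$. If the inequality failed, Theorem 1(a) on that box would place an arc of the graph of $\psi$ on a polynomial curve. □

### Proof of Theorem 3

*Part (a).* Suppose that $V_2$ contains a function that is not affine. Then $\dim V_2\ge3$. By Theorem 1, $V_2$ consists of all polynomials of degree at most two in $w$. So $W=w(g)$ and $W^2$ both have order at most two, and $g=P(W)$. It remains to show that $W$ is additive.

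Choose an interior point $x_0$ at which, after relabeling, $\partial_1W,\dots,\partial_5W$ are nonzero. Near $x_0$, put $c_{ij}=\partial_i\partial_jW/(\partial_iW\,\partial_jW)$ for distinct $i,j\le5$. The third mixed derivatives of $W$ and $W^2$ vanish, so

$$c_{ij}+c_{im}+c_{jm}=0$$

for distinct $i,j,m\le5$. Add the equations for $\{1,2,3\}$ and $\{1,2,4\}$, and subtract those for $\{1,3,4\}$ and $\{2,3,4\}$. This gives $c_{12}=c_{34}$, and the same holds for any two disjoint pairs. Among five indices, any two pairs are joined by a chain in which consecutive pairs are disjoint. So all the $c_{ij}$ are equal, and hence zero near $x_0$.

To extend this to the whole cube, write

$$W(x)=W(x_0)+\sum_iu_i(x^i)+\sum_{i<j}u_{ij}(x^i,x^j),$$

where each term is continuous and vanishes when one of its arguments takes its value at $x_0$. I write $u_{ij}$ and $u_{ji}$ for the same term. The mixed difference of $W^2$ from $x_0$ in three distinct coordinates $i,j,m$ is zero, which reads

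$$u_iu_{jm}+u_ju_{im}+u_mu_{ij}+u_{ij}u_{im}+u_{ij}u_{jm}+u_{im}u_{jm}=0.\tag{10}$$

For $j\le5$, fix $y^j\ne x_0^j$ close to $x_0^j$. Then $u_j(y^j)\ne0$, and $u_{jm}(y^j,y^m)=0$ for distinct $j,m\le5$. For any $i\le d$ and any $j\le5$ with $j\neq i$, put

$$\rho_j(x^i)=1+u_{ij}(x^i,y^j)/u_j(y^j).$$

By (10), $\rho_j\rho_m=1$ for distinct $j$ and $m$. At least three such indices are available, so $\rho_j^2=1$. Since $\rho_j$ is continuous and equals one at $x_0^i$, we get $u_{ij}(\cdot,y^j)\equiv0$.

Now take any $i\ne m$, and choose $j\le5$ different from both. With $x^j=y^j$, equation (10) reduces to $u_j(y^j)u_{im}(x^i,x^m)=0$. So $W$ is additive and (3) holds.

Conversely, suppose that (3) holds. For all small $|\epsilon|$, the function $W+\epsilon W^2$ is a continuous, strictly increasing transformation of $g$. Expanding the square shows that it has the form (2). Different values of $\epsilon$ give indices that are not affine functions of each other.

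*Part (b).* After relabeling, $g=m_1(x^1)+g_0(x^2,\dots,x^d)$ with $\operatorname{ord}(g_0)=k$. Let $\psi\in V_k$. By Theorem 1, it is analytic and algebraic on $J$.

For $c$ and $c'$ in the range of $m_1$, the function $\psi(g_0+c)-\psi(g_0+c')$ is a difference of $\psi(g)$ in $x^1$, so it has order at most $k-1$. If $c$ is interior to that range, $g_0+c$ takes values in a compact subset of $J$. Differentiating in $c$ then gives

$$\operatorname{ord}\big(\psi^{(r)}(g_0+c)\big)\le k-1\quad\text{for all }r\ge1.\tag{11}$$

By Assumption 2, at least $k$ partial derivatives of $g_0$ are nonzero on some small box. Apply Lemma 5 with $N=k$ to $g_0+c$ on that box. It shows that $\psi',\dots,\psi^{(k+1)}$ are linearly dependent on an interval, and hence on $J$ by analyticity. So $\psi$ solves a linear differential equation with constant coefficients and extends to an entire function. An entire algebraic function is a polynomial.

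If its degree were $q\ge2$, then (11) with $r=q-1$ would give $\operatorname{ord}(g_0)\le k-1$. Hence $\psi$ is affine. □

### Proof of Theorem 4

As in Horowitz and Mammen (2007), I first obtain a rate for the regression function and then transfer it to the components. The transfer uses compactness of averaging operators, a device familiar from Breiman and Friedman (1985).

Let $H$ be the closed subspace of $L_2(\mathcal X)$ consisting of functions of $g$. Let $\mathcal A$ be the closed subspace of functions of order at most $k$. By Assumption 4, $\nabla g\neq0$ almost everywhere. The law of $g$ under the uniform distribution therefore has a density, which I denote by $\nu$.

**Lemma 9.** *If $j$ is one of the covariates in Assumption 4, then $\Pi_j:H\to L_2(\mathcal X)$ is compact.*

**Proof:** Let $Z_\epsilon=\{|\partial_jg|<\epsilon\}$. Its indicator is at most $(2-|\partial_jg|/\epsilon)_+$. The average of this majorant over $x^j$ is continuous in the other coordinates. By Assumption 4, it decreases to zero as $\epsilon\downarrow0$, and by Dini's theorem it does so uniformly. By the Cauchy–Schwarz inequality, the norm of the operator $u\mapsto\Pi_j(u1_{Z_\epsilon})$ tends to zero.

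For the rest of the operator, a change of variables gives

$$\Pi_j\big(\psi(g)1_{Z_\epsilon^c}\big)(x)=\int\psi(t)\kappa(t,x)\,dt,\qquad\kappa(t,x)=\sum\frac1{2|\partial_jg|}.$$

The sum is over the points with $g=t$ and $|\partial_jg|\ge\epsilon$ on the segment through $x$ in direction $j$. Between any two such points there is a zero of $\partial_jg$. Since $\partial_j^2g$ is bounded, their number is bounded, and so is $\kappa$.

Also, the average of $\kappa(t,\cdot)$ over $\mathcal X$ is at most $\nu(t)$ for almost every $t$. Identify $H$ with $L_2(\nu)$. The squared Hilbert–Schmidt norm of the operator is then

$$\int_{\nu>0}\frac{\|\kappa(t,\cdot)\|^2}{\nu(t)}\,dt\le|J|\sup\kappa<\infty .$$

So $\Pi_j$ is a norm limit of compact operators on $H$. □

**Lemma 10.** *We have $H\cap\mathcal A=\{\psi(g):\psi\in V_k\}$. There is a constant $C_g$ such that*

$$\operatorname{dist}(u,H\cap\mathcal A)\le C_g\operatorname{dist}(u,\mathcal A)\quad\text{for all }u\in H.$$

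**Proof:** If $\psi(g)\in H\cap\mathcal A$, then $\psi\in L_k$. By the proof of Theorem 1(a), $\psi$ equals a polynomial in $w$ almost everywhere. That polynomial is continuous on $\bar J$. Since the law of $g$ has a density, the first claim follows.

Let $T$ be the set of $k+1$ covariates in Assumption 4. The orthogonal projection $\prod_{j\in T}(I-\Pi_j)$ annihilates $\mathcal A$. By Lemma 9, the operator $K=I-\prod_{j\in T}(I-\Pi_j)$ is compact on $H$. We have

$$\|u\|\le\operatorname{dist}(u,\mathcal A)+\|Ku\|\quad\text{for }u\in H.\tag{12}$$

If the second claim failed, there would be unit vectors $u_m\in H$, orthogonal to $H\cap\mathcal A$, with $\operatorname{dist}(u_m,\mathcal A)\to0$. Along a subsequence $Ku_m$ converges, and by (12) this subsequence is Cauchy. Its limit is a unit vector that lies in $H\cap\mathcal A$ and is orthogonal to it, which is impossible. □

I now prove the theorem. Put $\gamma=1/s$ in case (P) and $\gamma=k/s$ in case (U), so that $\gamma\le1$ and $r_n=n^{-1/(2+\gamma)}$.

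A bounded subset of $C^s$ on an $m$-dimensional box has $\epsilon$-entropy $O(\epsilon^{-m/s})$ in the supremum norm (van der Vaart and Wellner (1996, Theorem 2.7.1)). Sums, products and composition with a link in $\mathcal F$ are Lipschitz operations on the bounded classes used here. So $\{\tilde F(\tilde g):\tilde F\in\mathcal F,\ \tilde g\in\mathcal G\}$ is uniformly bounded and has entropy $O(\epsilon^{-\gamma})$.

I use the standard rate theorem for least squares. Suppose that a uniformly bounded class contains the regression function and has supremum-norm entropy $O(\epsilon^{-\gamma})$ with $\gamma<2$, and that the errors satisfy Assumption 3(iii). Then the $L_2$ error under the law of $X$ is $O_p(n^{-1/(2+\gamma)})$. This follows from van der Vaart and Wellner (1996, Theorem 3.2.5 and Lemma 3.4.3). By Assumption 3(ii),

$$\delta:=\|\hat F(\hat g)-F(g)\|=O_p(r_n).$$

*Part (a).* Let $\hat\psi=\hat F^{-1}\circ F$. Since $\hat F'\ge1/B$, we have $\|\hat g-\hat\psi(g)\|\le B\delta$. Now $\hat g\in\mathcal A$ and $\hat\psi(g)\in H$, so Lemma 10 gives

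$$\operatorname{dist}(\hat g,H\cap\mathcal A)\le(1+C_g)B\delta .$$

*Part (b).* Here $H\cap\mathcal A$ is spanned by $1$ and $g$. Let $\beta=\langle\hat g,g\rangle$. By the normalization and part (a),

$$1-\beta^2\le(1+C_g)^2B^2\delta^2 .$$

Since $\hat\psi$ is increasing and $g$ has mean zero, $\langle\hat\psi(g),g\rangle\ge0$. Hence $\beta\ge-B\delta$. When $\delta$ is small, the two inequalities force $\beta>0$, and then

$$\|\hat g-g\|^2=2(1-\beta)\le2(1-\beta^2)=O_p(r_n^2).$$

Finally, $\|\hat F(g)-F(g)\|\le B\|\hat g-g\|+\delta=O_p(r_n)$. □
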